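# Turn-Level Clipping with Token-Level Credit Can Reverse Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale Policy Optimization (MPO) gives each token its own advantage but clips on the probability ratio of the whole turn. We show that the improvement bound motivating MPO does not extend to this update, even with a tabular policy, an exact critic, and exact expectations. Fix any positive refinement strength and any trace parameters below one. With $T+1$ sufficiently long turns of $L$ tokens and a token KL cap $\delta$, a bounded number of natural-gradient steps with a sufficiently narrow clip can lose return $\Omega(\min\{1,\sqrt{(T+1)L\delta}\})$. Up to a constant, no policy in the trust region loses more. For every clip width, sufficiently many small steps within one rollout round can reduce the success probability from $1-\kappa$ to at most $\kappa$, on a task with $O(\log(1/\kappa))$ turns. In continuous time, removing either the token-specific credit or the turn-level ratio rules out any loss.

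## 1 Introduction

Clipping is meant to make repeated updates on the same rollouts safe. The clipped objective lies below an importance-weighted surrogate, and that surrogate approximates the change in return near the rollout policy. Raising the clipped objective therefore improves the return, up to a second-order penalty.

Ren et al. (2026) prove such a surrogate bound for LLM agents at the scale of complete turns. For rewards in $[0,1]$ and a token KL cap $\delta$, it reads

$$
J(\pi')-J(\pi)\ \ge\ \mathcal S_M-T(T+1)L\delta, \tag{1}
$$

where $\mathcal S_M$ is the turn-level surrogate. Their algorithm, MPO, clips the complete-turn ratio and uses a stop-gradient to give each token a separate advantage. They do not claim a guarantee for this clipped update. We ask what guarantee it can have.

**One clip, several advantages.** Consider an output that is good on average but has a random outcome. MPO gives extra credit to the token that selects it, while earlier tokens receive only the shared turn credit. Once the output's ratio reaches the upper threshold, the clip suppresses positive credit on all these tokens together. The selecting token comes to rest, but the earlier tokens are left with negative net credit. The policy then learns to avoid the prefix leading to its best output, even when the alternative is below average.

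We make three contributions, all for tabular policies with an exact critic and exact expectations. The first two hold for every refinement strength $\beta>0$ and all trace parameters below one, which includes MPO's reference configuration.

- **A tight lower bound inside the trust region.** For long enough turns and a narrow enough clip, natural-gradient MPO can lose $\Omega(\min\{1,\sqrt{(T+1)L\delta}\})$ in a bounded number of steps. This matches the worst policy satisfying the KL cap (Theorem 1).
- **Collapse at every clip width.** With enough small steps in one round, ordinary or natural gradients can concentrate on the worst output of a turn. Over several turns, they can make an almost perfect agent almost always fail (Theorems 2 and 3).
- **The source of the failure.** In continuous time, neither token-specific credit nor the turn-level ratio causes a loss without the other. Checking the value of the clipped objective restores a second-order guarantee (Proposition 1).

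## 2 Related Work

### 2.1 Trust regions for language models

Surrogate improvement bounds go back to Kakade and Langford (2002) and Schulman et al. (2015). Recent work sharpens them for long responses (Y. Li et al., 2025; Qi et al., 2026; Mao et al., 2026). These results control the gap between surrogate and return. Our one-turn examples have no such gap, so a sharper surrogate bound cannot remove the loss.

GSPO-token (Zheng et al., 2025) earlier used a stop-gradient to combine a shared ratio with token advantages. C. Li et al. (2025) combine turn ratios with token advantages without a stop-gradient. Both normalize the ratio by length, and our theorems do not cover them.

### 2.2 Guarantees and failures of clipped updates

Idealized forms of PPO (Schulman et al., 2017) have improvement and convergence guarantees (Kuba et al., 2022; Huang et al., 2024). Proposition 1 adapts the standard minorization argument to MPO. Su et al. (2026) bound the bias of PPO clipping from above by a KL-dependent term. Wang and Wang (2026) isolate a restoring pull in the clipped gradient that depends on the magnitude of the advantage. Our constructions exploit the different effects of clipping on tokens of the same output.

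On the negative side, clipping need not keep ratios bounded (Wang et al., 2019), and sampled PPO can fail in large or continuous action spaces (Hsu et al., 2020). Closest to our work are examples of updates that are not gradients, caused by discounting (Nota and Thomas, 2020) or by shared rollout prefixes (Lee, 2026). Their failures of ascent use discounting or tied parameters. Our examples need neither. The update is an ascent direction at the rollout policy, and activating the clip reverses it. We know of no earlier lower bound for this mechanism.

## 3 Clipped Updates Across Turns and Tokens

### 3.1 Tasks and Multiscale Credit

A task has turns $t=0,\dots,T$, each of exactly $L$ tokens, and finitely many histories. The only reward is a terminal, possibly random, $R\in[0,1]$, and $J$ denotes its expectation.

A prefix is *forced* if one token is admissible and *free* if two are. The policy is tabular: each free prefix $s$ has a logit $\theta_s$ and emits token 1 with probability $x_s=1/(1+e^{-\theta_s})$.

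Let $\pi$ be the rollout policy. Its exact critic gives token TD residuals $\Delta_{t,i}$. The last residual of a turn includes the environment's response. Writing $\mu$ for $\lambda_{\rm intra}$, the credit of Ren et al. is

$$
w_{t,i}=\widehat A_t+\beta\,(B_{t,i}-\overline B_t),\qquad
\widehat A_t=\sum_{k=0}^{T-t}\lambda^k\sum_{j=1}^L\Delta_{t+k,j},\qquad
B_{t,i}=\sum_{j=i}^L\mu^{j-i}\Delta_{t,j},
$$

where $\overline B_t$ is the mean of $B_{t,i}$ over the turn. Their reference configuration is $(\lambda,\mu,\beta)=(0.8,0.95,1)$.

Since $\sum_iw_{t,i}=L\widehat A_t$ and $\mathbb E_\pi\widehat A_t=0$, population batch normalization only rescales the credits. We absorb that factor into the step size.

### 3.2 Gates and Rollout Rounds

For an output $z$ from a turn-start history $h$, let $\rho_z=\pi_\theta(z\mid h)/\pi(z\mid h)$. Write $\rho_t$ for the ratio of the output sampled at turn $t$. Up to a positive constant, MPO's stop-gradient update is

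$$
G(\theta)=\mathbb E_\pi\sum_{t,i}\rho_t\,\phi(\rho_t,w_{t,i})\,\nabla\log\pi_\theta(z_{t,i}\mid h_{t,i}),
\qquad
\phi(\rho,w)=u(\rho)w^+-\ell(\rho)w^-. \tag{2}
$$

Here $w^\pm=\max\{\pm w,0\}$. MPO uses the *hard clip* of width $\epsilon\in(0,1)$, given by $u=\mathbf 1\{\rho\le1+\epsilon\}$ and $\ell=\mathbf 1\{\rho\ge1-\epsilon\}$.

More generally, a *gate* is a pair $u,\ell:(0,\infty)\to[0,1]$, with $u$ nonincreasing and $\ell$ nondecreasing, such that both are continuous at $\rho=1$ and equal one there. This includes asymmetric and leaky clips. We write $u_\infty=\lim_{\rho\to\infty}u(\rho)$.

**Lemma 1 (Coordinate form).** For a free prefix $s$ at position $i$ of a turn starting at $h$, define

$$
f_i(z)=\mathbb E_\pi[\phi(\rho_z,w_i)\mid h,z],\qquad
D_s=\mathbb E_{\pi_\theta}[f_i(z)\mid s,z_i=1]-\mathbb E_{\pi_\theta}[f_i(z)\mid s,z_i=0].
$$

Then $G_s=\Pr_\pi(h)\,\pi_\theta(s\mid h)\,x_s(1-x_s)\,D_s$.

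A *round* starts at $\pi$, holds the rollout law and credits fixed, and follows

$$
\dot\theta_s(\tau)=\omega_sD_s. \tag{3}
$$

The *ordinary* gradient has $\omega_s=\Pr_\pi(h)\pi_\theta(s\mid h)x_s(1-x_s)$. The *natural* gradient divides by this Fisher information and has $\omega_s=1$.

For step size $\eta>0$, the right side of (3) is evaluated at the last iterate $\theta(\eta\lfloor\tau/\eta\rfloor)$. Thus (3) interpolates the usual discrete updates. The case $\eta=0$ denotes continuous time.

At a jump of a gate, each output may use any value between the one-sided limits. Continuous-time solutions then exist, since the right side is bounded and upper semicontinuous with compact convex values (Aubin and Cellina, 1984). Our statements cover every solution. All proofs are in Appendix A.

## 4 Limits of Policy Improvement

### 4.1 When Improvement Holds

Set $\Psi(\rho,w)=w+\int_1^\rho\phi(y,w)\,dy$. For the hard clip, this is PPO's objective $\min\{\rho w,\operatorname{clip}(\rho,1-\epsilon,1+\epsilon)w\}$. The forward value of MPO's objective is

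$$
\mathcal L(\theta)=\frac1{(T+1)L}\,\mathbb E_\pi\sum_{t,i}\Psi(\rho_t,w_{t,i}).
$$

**Proposition 1 (Safe variants).** Fix any gate, $\beta\ge0$, and $\lambda,\mu\in[0,1]$. A continuous-time round, ordinary or natural, satisfies $J(\pi_{\theta(\tau)})\ge J(\pi)$ for all $\tau$ in each of the following cases:

1. $\beta=0$.
2. The token ratio replaces $\rho_t$ throughout (2).

Moreover, $(T+1)\mathcal L(\theta)\le\mathcal S_M$ for every $\theta$.

The two cases are the two structural ablations of Ren et al. By the last statement and (1), an iterate with $\mathcal L\ge0$ loses at most $T(T+1)L\delta$ under a token KL cap $\delta$. Since $\mathcal L=0$ initially, MPO would have this guarantee if it ascended its own objective. The stop-gradient removes that property.

### 4.2 Worst-Case Loss Inside a Trust Region

By the KL chain rule and Pinsker's inequality, every policy satisfying a token KL cap $\delta$ obeys

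$$
J(\pi)-J(\pi')\le\min\Big\{1,\sqrt{(T+1)L\delta/2}\Big\}. \tag{4}
$$

This bound uses no information about how $\pi'$ was chosen. MPO attains it up to a constant.

**Theorem 1 (Tight loss under a KL cap).** Fix $\beta>0$ and $\lambda,\mu\in[0,1)$. There are $c>0$ and $L_0$, depending only on these parameters, with the following property. For all $T\ge0$, $L\ge L_0$, and $\delta>0$, there are a task, a rollout policy, and a time $\tau_*>0$ such that every natural-gradient round with a hard clip and

$$
\epsilon\le c\min\{\sqrt{L\delta},(T+1)^{-1/2}\},\qquad 0\le\eta\le c\tau_*
$$

satisfies both of the following.

1. Up to time $\tau_*$, the token KL divergence between $\pi$ and $\pi_\theta$ is at most $\delta$, in both directions and at every prefix.
2. At time $\tau_*$,
$$
J(\pi)-J(\pi_{\theta(\tau_*)})\ge c\min\Big\{1,\sqrt{(T+1)L\delta}\Big\}.
$$

With a different $\tau_*$, the same holds for ordinary gradients when $T=0$. It holds for ordinary gradients and all $T$ if free prefixes at the same within-turn position share a logit.

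Taking $\eta=\tau_*/\lceil1/c\rceil$ gives a number of steps independent of $T$, $L$, and $\delta$. The theorem also covers $\eta=0$, so the loss is not caused by overshooting. For fixed $T$ and $L\ge L_0$, no loss bound of order $o(\sqrt\delta)$ can hold uniformly over clip widths.

> **Takeaway.** With a narrow clip, MPO can be as harmful as an adversary subject to the same KL cap, up to a constant factor.

## 5 Collapse at Every Clip Width

### 5.1 Selecting the Worst Output

Take $\beta=1$ and a rare output whose centered outcome is $1\pm1.9$, with a fair sign. Its selecting token receives credit close to $2\pm1.9$, which is always positive. Clipping can stop reinforcing that token but never penalizes it.

An earlier token on the same output receives about $1\pm1.9$. Above the threshold, only its negative credit survives, with expectation $-0.45$. A competing output with certain outcome $-0.2$ receives about $-0.4$. Once the good output dominates its branch, the bad output therefore wins the comparison. One further decision forces this situation, whatever the clip width.

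**Theorem 2 (One-turn reversal).** Fix $\beta>0$, $\mu\in[0,1)$, and a gate with $u_\infty<1$. There are $L$ and $c>0$ such that, for each $\kappa\in(0,1/2)$, there are a one-turn task with $L$ tokens and four outputs, a rollout policy, and constants $\eta_0,\tau_0>0$ with these properties.

1. The output with the lowest expected reward has probability at most $\kappa$ under $\pi$.
2. In every ordinary or natural round with $\eta\le\eta_0$, at all times $\tau\ge\tau_0$, that output has probability at least $1-\kappa$ and $J(\pi_{\theta(\tau)})\le J(\pi)-c$.
3. Without clipping ($u=\ell=1$), these rounds converge to the best output.

For hard clips, one task and one choice of constants serve all $\epsilon\in(0,1)$.

For hard clips and $\beta=1$, the initial and eventual returns can be made arbitrarily close to $1/4$ and $3/16$. The optimal return is $1/2$.

### 5.2 Amplification Across Turns

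**Theorem 3 (Collapse in one round).** Fix $\beta>0$, $\lambda,\mu\in[0,1)$, and a gate with $u_\infty<1$. For every $\kappa\in(0,1/2)$, there are a task with binary reward, a rollout policy, and $\eta_0,\tau_0>0$ such that

$$
J(\pi)=1-\kappa,\qquad J(\pi_{\theta(\tau)})\le\kappa\quad\text{for all }\tau\ge\tau_0
$$

in every ordinary or natural round with $\eta\le\eta_0$. The task has $O(\log(1/\kappa))$ turns, and their length is independent of $\kappa$.

For hard clips, one task and one choice of constants serve all $\epsilon\in(0,1)$. If $\lambda>0$, the conclusion also holds with deterministic transitions and a deterministic reward in $[0,1]$ in place of the binary reward.

In the deterministic version, the agent's own next turn supplies the noise in the advantage.

> **Takeaway.** No choice of clip width makes unlimited reuse of a rollout round safe.

## 6 Conclusion

Token-specific credit and turn-level clipping are each compatible with improvement, but their combination in MPO is not. For narrow clips, its worst-case loss matches the bound for arbitrary policies in a KL ball. For every clip width, a long round can lose almost all of the return. Accepting only iterates with a nonnegative population objective restores a second-order guarantee.

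These are worst-case results about one round, and they contradict neither the theorems nor the experiments of Ren et al. The constant in Theorem 1 is not optimized, and Theorems 2 and 3 may need many more steps than a practical round takes. The lower bounds leave open $\lambda_{\rm intra}=1$ and, for multiple turns, $\lambda=1$.

## References

- Aubin and Cellina (1984). *Differential Inclusions.* Springer.
- Hsu, Mendler-Dünner, and Hardt (2020). Revisiting design choices in proximal policy optimization. arXiv:2009.10897.
- Huang et al. (2024). PPO-Clip attains global optimality: Towards deeper understandings of clipping. arXiv:2312.12065.
- Kakade and Langford (2002). Approximately optimal approximate reinforcement learning. ICML.
- Kuba, Schroeder de Witt, and Foerster (2022). Mirror learning: A unifying framework of policy optimisation. ICML.
- Lee (2026). Credit assignment when rollouts share a prefix. arXiv:2612.50673.
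- C. Li et al. (2025). Stabilizing off-policy training for long-horizon LLM agents via turn-level importance sampling and clipping-triggered normalization. arXiv:2511.20718.
- Y. Li et al. (2025). Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075.
- Mao et al. (2026). Beyond uniform token-level trust region in LLM reinforcement learning. arXiv:2606.10968.
- Nota and Thomas (2020). Is the policy gradient a gradient? AAMAS.
- Qi et al. (2026). Rethinking the trust region in LLM reinforcement learning. arXiv:2602.04879.
- Ren et al. (2026). Multiscale policy optimization for long-horizon LLM agents. arXiv:2610.35013.
- Schulman et al. (2015). Trust region policy optimization. ICML.
- Schulman et al. (2017). Proximal policy optimization algorithms. arXiv:1707.06347.
- Su, Liu, Zhang, and Wu (2026). A closed-loop non-asymptotic convergence analysis of PPO with learned critics and clipping. arXiv:2610.10273.
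- Wang, He, and Tan (2019). Truly proximal policy optimization. UAI.
- Wang and Wang (2026). Draw once: Coupled stochastic rounding for RL post-training. arXiv:2611.39082.
- Zheng et al. (2025). Group sequence policy optimization. arXiv:2507.18071.

## Appendix A: Proofs

At a fixed ratio, $\phi$ is nondecreasing, 1-Lipschitz, and positively homogeneous in $w$. Also, $u=1$ for $\rho\le1$ and $\ell=1$ for $\rho\ge1$, so $u+\ell\ge1$ everywhere.

### A.1 The Coordinate Form and the Safe Variants

*Proof of Lemma 1.* The score of $\theta_s$ is $z_i-x_s$ at prefix $s$ and zero elsewhere. Multiplication by $\rho_z$ changes the output law to $\pi_\theta$. Hence

$$
G_s=\Pr\nolimits_\pi(h)\sum_{z\text{ extending }s}\pi_\theta(z\mid h)f_i(z)(z_i-x_s).
$$

Splitting the sum according to $z_i$ gives the formula. ∎

In particular, logits belonging to different turn-start histories evolve independently.

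*Proof of Proposition 1.* We have $\phi(\rho,w)\le w$ for $\rho\ge1$ and $\phi(\rho,w)\ge w$ for $\rho\le1$. Thus $\Psi(\rho,w)\le\rho w$, with equality at $\rho=1$.

Along a round, $\frac d{d\tau}\Psi=\phi\dot\rho$ almost everywhere. This holds for any gate values at the countably many jumps, because an absolutely continuous function has derivative zero almost everywhere on each level set.

If $\beta=0$, let $F_h=\mathbb E_\pi[\Psi(\rho_t,\widehat A_t)\mid h]$. It starts at zero, and the computation in Lemma 1 gives

$$
\dot F_h=\sum_s\pi_\theta(s\mid h)x_s(1-x_s)\,\omega_sD_s^2\ge0.
$$

Later residuals have conditional mean zero, so $\mathbb E_\pi[\widehat A_t\mid h,z]$ is the exact turn advantage $A^\pi(h,z)$. Therefore $\mathbb E_{z\sim\pi_\theta}A^\pi(h,z)\ge F_h\ge0$ at every $h$. Summing over turns under $\pi_\theta$ telescopes to $J(\pi_\theta)-J(\pi)\ge0$.

With token ratios $\rho_{t,i}$, the function $F_s=\mathbb E_\pi[\Psi(\rho_{t,i},w_{t,i})\mid s]$ depends only on $\theta_s$. The update is a positive multiple of its derivative, so $F_s$ is nondecreasing. It follows that

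$$
\mathbb E_\pi[(\rho_{t,i}-1)w_{t,i}\mid s]\ge0.
$$

Residuals before position $i$ are determined by $s$, and those after it have conditional mean zero. The coefficient of $\Delta_{t,i}$ in $w_{t,i}$ is $1+\beta(1-L^{-1}\sum_{k\le i}\mu^{i-k})\ge1$. Thus the exact token advantage has nonnegative mean under $\pi_\theta$ at every prefix, and the same telescoping applies.

Finally, $\sum_i\Psi(\rho_t,w_{t,i})\le L\rho_t\widehat A_t$ and $\mathcal S_M=\mathbb E_\pi\sum_t\rho_t\widehat A_t$. ∎

### A.2 Chain Turns

Both constructions use a *chain turn*. At each of its free positions, token 1 *exits* and token 0 *passes*. After an exit, all remaining tokens of the turn are forced. We name an output by its exit and write $\circ$ for the output with no exit.

At the end of the turn, the environment reveals an outcome $X$. Its law depends only on the output, and $\mathbb E_\pi X=0$. The critic value changes over the turn by $rX$, where the scale $r>0$ is fixed at the start of the turn. An *idle* turn has only forced tokens and no outcome.

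By homogeneity, we may measure credits in units of $r$, which only rescales time. Write $\widehat A=X+Z$, where $Z$ is the contribution of later turns, and let $S=\sum_j|\Delta_j|$.

For any $n\ge1$, residuals at distance at least $n$ contribute at most $\mu^nS$ to $|B_i|$. Also, $|\overline B|\le S/(L(1-\mu))$. Consequently,

$$
\Big|w_i-X-\beta\sum_{i\le j<i+n}\mu^{j-i}\Delta_j\Big|\le\beta\zeta S+|Z|,
\qquad \zeta:=\mu^n+\frac1{L(1-\mu)}. \tag{5}
$$

### A.3 Loss Inside a Trust Region

Let $n=\lfloor L/6\rfloor\ge1$. The free positions form three runs,

$$
I_1=\{1,\dots,n\},\quad I_2=\{2n+1,\dots,3n\},\quad I_3=\{4n+1,\dots,5n\}.
$$

Each has exit probability $q/n$ under $\pi$, where $q$ is small. Let $Q_j=q+O(q^2)$ be the probability of exiting in $I_j$. Through the proof of Lemma 2, implicit constants depend only on $\beta$. Set

$$
a=\frac{\beta q}{16(1+\beta)},\qquad
\nu=\frac{\beta}{16(\beta+2)},\qquad
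\overline X_3=\frac{aQ_1-Q_2}{Q_3}=-1+O(q).
$$

The outcomes are as follows, and they satisfy $\mathbb E_\pi X=0$.

| Output | Outcome $X$ |
|---|---|
| Exit in $I_1$ | $-a$ |
| Exit in $I_2$ | $1\pm(3+\beta)$, with a fair sign |
| Exit in $I_3$ | $\beta+2$ with probability $\nu$; otherwise the negative constant giving mean $\overline X_3$ |
| $\circ$ | $0$ |

**Lemma 2 (First-order descent).** There are $q,c_1,C_1>0$, depending only on $\beta$, such that the following holds if $\zeta\le q$ and $|Z|\le q^2$. Run (3) with a hard clip, using either $\omega_i=1$ or $\omega_i=(n/q)\pi_\theta(s_i\mid h)x_i(1-x_i)$, where $s_i$ is the free prefix at position $i$. At any time $\tau\le q$, every token KL divergence is at most $C_1\tau^2/L$. If also $\epsilon+\eta\le c_1\tau$, then

$$
-C_1\tau\le\mathbb E_{\pi_{\theta(\tau)}}X\le-c_1\tau.
$$

*Proof.*

**Credits.** Before an exit, the conditional mean of $X$ is $O(q)$. Throughout $I_1$ it is $O(q^2)$, because $\mathbb E_\pi X=0$ and exits in $I_1$ have total probability $O(q)$ and outcome $O(q)$.

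A pass has residual $O(q^2/n)$ in $I_1$ and $O(q/n)$ elsewhere. Thus $S$ and all credits are $O(q)$ on outputs in $I_1\cup\{\circ\}$, and $O(1)$ on the others. For $i\in I_1$, (5) gives

$$
w_i=\begin{cases}
-\beta q/16+O(q^2)&\text{on output }i,\\
O(q^2)&\text{on output }\circ,\\
X+O(q)&\text{on outputs in }I_2\cup I_3.
\end{cases}
$$

On output $k$, the exit token has credit $w_k=X+\beta+O(q)$ if $k\in I_2$, and $w_k=X-\beta+O(q)$ if $k\in I_3$.

**Dynamics.** While every logit has moved by at most one, all speeds are $O(1)$. For small $q$ and $\tau\le q$, each logit therefore moves by $O(\tau)$.

It follows that $\omega_i=1+O(q)$ and $x_i=(q/n)(1+O(q))$. Conditional on passing any position, each later exit also has probability $(q/n)(1+O(q))$.

The KL divergence between two Bernoulli laws is at most half their squared logit difference times the maximum of $x(1-x)$ between them. This proves the KL claim.

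Lemma 1 and the credit estimates now yield

$$
\frac d{d\tau}\log\rho_k=(1-x_k)\dot\theta_k-\sum_{i<k}x_i\dot\theta_i=f_k(k)+O(q), \tag{6}
$$

$$
\dot\theta_i=f_i(i)-\frac qn\sum_{k\in I_2\cup I_3}f_i(k)+O(q^2)\qquad(i\in I_1). \tag{7}
$$

The sum in (6) is over free positions. When $\eta>0$, each $f$ is evaluated at the last iterate.

**The clip limits the gains.** If $k\in I_2$ and $\rho_k>1+\epsilon$, then $f_k(k)=-1+O(q)$. If $k\in I_3$ and $\rho_k<1-\epsilon$, then $f_k(k)=2\nu+O(q)$. For small $q$, (6) moves the ratio back toward the threshold in both cases. One step changes a log ratio by $O(\eta)$, so

$$
\rho_k\le1+O(\epsilon+\eta)\quad(k\in I_2),\qquad
\rho_k\ge1-O(\epsilon+\eta)\quad(k\in I_3). \tag{8}
$$

**The bad exits keep growing.** Fix $i\in I_1$. For $k\in I_2$, the quantities $X$ and $X+\beta$ are both positive or both negative, each with probability $1/2$. Hence, whatever the gate values,

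$$
f_k(k)-f_i(k)=\tfrac12(u+\ell)\beta+O(q)\ge\tfrac12\beta-O(q).
$$

For $k\in I_3$, we have $f_i(k)\le\nu(\beta+2)+O(q)=\beta/16+O(q)$. Also, $f_i(i)\ge-\beta q/16-O(q^2)$. Combining these with (6) and (7) gives

$$
\dot\theta_i+\frac qn\sum_{k\in I_2}\frac d{d\tau}\log\rho_k
\ \ge\ \frac{3\beta q}{8}-O(q^2)\ \ge\ \frac{\beta q}4,
$$

once $q$ is fixed sufficiently small. Integrate and apply (8). If $(\epsilon+\eta)/\tau$ is small enough, then

$$
\theta_i(\tau)-\theta_i(0)\ge\beta q\tau/8\qquad\text{for every }i\in I_1.
$$

Between these logit vectors, $\partial Q_1/\partial\theta_i=x_i(1-Q_1)\ge q/(2n)$. The probability of exiting in $I_1$ therefore rises by at least $\beta q^2\tau/16$.

By (8), the other exits add at most $O(\epsilon+\eta)$ to the mean outcome. Thus

$$
\mathbb E_{\pi_\theta}X\le-a\beta q^2\tau/16+O(\epsilon+\eta)\le-c_1\tau
$$

for sufficiently small $c_1$. The lower bound holds because every output has $|\log\rho_z|=O(\tau)$. ∎

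*Proof of Theorem 1.* Take $q$ from Lemma 2, and choose $L_0\ge6$ so that $\zeta\le q$ for $L\ge L_0$. Let $M$, depending only on $\beta$, bound $|X|$. Choose an integer $g\ge1$ with $M\lambda^g/(1-\lambda^g)\le q^2$, and put

$$
K=\lceil(T+1)/g\rceil,\qquad r=\frac1{16M\sqrt K},\qquad v_0=\tfrac12.
$$

For $0\le k<K$, turn $kg$ is the chain turn above if $|v_k-1/2|\le1/4$, and then $v_{k+1}=v_k+rX_k$. Otherwise it is idle and $v_{k+1}=v_k$. All other turns are idle. The reward is $v_K\in[0,1]$.

Under $\pi$, the sequence $v_k$ is a martingale and hence is the exact critic. The choice of $g$ gives $|Z|\le q^2$ at every chain turn. Let

$$
\tau=c_2\min\{\sqrt{L\delta},K^{-1/2}\},\qquad\tau_*=\tau/r,
$$

where $c_2\le q$ is a small constant. For small enough $c$, Lemma 2 applies at every chain turn, with time $\tau$ and step size $r\eta$. The KL cap holds if $C_1c_2^2\le1$.

Under the new policy, decompose $v_k-v_0$ into its predictable drift and a martingale. The drift has magnitude at most $KrC_1\tau\le1/8$ for small $c_2$. The martingale has variance at most $Kr^2M^2=1/256$. By Kolmogorov's inequality, its magnitude ever exceeds $1/8$ with probability at most $1/4$.

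Each of the $K$ turns is therefore a chain turn with probability at least $3/4$. Summing the conditional drifts gives

$$
J(\pi)-J(\pi_{\theta(\tau_*)})\ge\tfrac34Krc_1\tau
=\frac{3c_1c_2}{64M}\min\{\sqrt{KL\delta},1\}.
$$

Since $K\ge(T+1)/g$, the natural-gradient claim follows.

For $T=0$, ordinary gradients give the second choice of $\omega_i$ in Lemma 2 after a constant rescaling of time. With shared logits, an output has the same ratio, and is given the same gate values, at every chain turn. The summed update is then a constant multiple of a one-turn update in which the law of $Z$ is a mixture over histories. The bound $|Z|\le q^2$ persists, so Lemma 2 and the argument above apply again. ∎

### A.4 Concentration on the Worst Output

Fix $b\in(0,\beta)$ and $a\in(0,b/(2+2\beta))$. Define

$$
\sigma=(1+b)\frac{1+u_\infty}{1-u_\infty},\qquad
\Gamma=\frac b2-(1+\beta)a>0.
$$

Then $\sigma\ge1+b$ and

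$$
u_\infty(1+b+\sigma)+(1+b-\sigma)=0. \tag{9}
$$

Choose $\rho_*\ge2$ so that every admissible value of $u$ on $[\rho_*,\infty)$ is at most $u_\infty+\Gamma/(4\sigma)$. All hard clips allow $u_\infty=0$ and $\rho_*=2$. The constants below depend on the gate only through these two numbers.

Use a chain turn of length $L=4n$, with three decisions at positions $n,2n,3n$. Index decisions and exits by $1,2,3$. Their initial exit probabilities are

$$
x_1^0=\frac q{a+q},\qquad x_2^0=q,\qquad x_3^0=\frac{q^2}2.
$$

Let $\chi=\frac{\beta q}2\cdot\frac{x_3^0}{1-x_3^0}\le\beta q/2$. With the outcomes below, the conditional means of $X$ before the three decisions are $0$, $q$, and $0$. The last three columns show $X+\beta\Delta$ at each decision. The sign in row 2 is fair and common to the row.

| Output | $X$ | Decision 1 | Decision 2 | Decision 3 |
|---|---|---|---|---|
| $1$ | $-a$ | $-(1+\beta)a$ | | |
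| $2$ | $1\pm\sigma$ | $1+\beta q\pm\sigma$ | $1+\beta-\beta q\pm\sigma$ | |
| $3$ | $\beta q/2$ | $3\beta q/2$ | $-\beta q/2$ | $(1+\beta)\beta q/2$ |
| $\circ$ | $-\chi$ | $\beta q-\chi$ | $-\beta q-\chi$ | $-(1+\beta)\chi$ |

**Lemma 3 (The bad exit takes over).** There is $\xi>0$ such that the following holds for each $q\in(0,\xi]$. Suppose the credits differ from the table by at most $\xi$ on outputs $1,2$, and by at most $\xi q$ on outputs $3,\circ$. Then there are $\eta_0,\tau_0>0$ such that every ordinary or natural round with $\eta\le\eta_0$ satisfies

$$
1-x_1(\tau)\le4\rho_*q\qquad\text{for all }\tau\ge\tau_0.
$$

*Proof.* Take $\xi\le\min\{\beta/8,a\}$ with $(1+\beta)\xi\le\min\{b,(\beta-b)/2\}$. We may reduce it further in step (v). Choose $\eta_0$ so that one step moves each logit by at most $\log2$. Positive constants $c$ in this proof may depend on $q$.

**Signs of the updates.** On outputs $3$ and $\circ$, we have $0\le w_1\le2\beta q$ and $w_2\le-\beta q/4$. Moreover, $w_3\ge3\beta q/8$ on output $3$, and $w_3\le\beta q/8$ on output $\circ$. We establish five facts.

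*(i) Always $D_2\ge0$.* On output 2, $w_2\ge1+b+(\beta-b)/2\pm\sigma$. Since $u\ge u_\infty$ and $\ell\le1$, (9) gives

$$
f_2(2)\ge u(\rho_2)(\beta-b)/4\ge0.
$$

The outputs that pass decision 2 have $f_2\le0$.

*(ii) If $\rho_2\le1$ or $\rho_3\ge1$, then $D_2\ge c$.* In the first case, $u(\rho_2)=1$ in the preceding bound. In the second, $x_3\ge\pi_\theta(3)\ge\pi(3)$ and $f_2(3)\le-\beta q/4$.

*(iii) If $\rho_3\le1$, then $D_3\ge\beta q/4$.* Here $u(\rho_3)=1$, so this follows from the bounds on $w_3$.

*(iv) If $\rho_2\le1$, then $D_1\le0$.* We have $f_1(1)\le0$ and $f_1(2)\ge\mathbb E[w_1\mid2]\ge1-\xi>0$. Also, $f_1(3),f_1(\circ)\ge0$.

*(v) If $x_2\ge1-q$ and $\rho_2\ge\rho_*$, then $D_1\ge\Gamma/2$.* On output 2, $w_1\le1+(1+\beta)\xi\pm\sigma$ and $\ell(\rho_2)=1$. Thus (9) gives

$$
f_1(2)\le\tfrac12\big[u(\rho_2)(1+b+\sigma)+1+(1+\beta)\xi-\sigma\big]
\le-\frac b2+\frac\Gamma4+O(\xi).
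$$

Consequently, for small $\xi$,

$$
D_1\ge-(1+\beta)a-\xi+(1-q)\Big(\frac b2-\frac\Gamma4-O(\xi)\Big)-2\beta q
=\tfrac34\Gamma-O(\xi)\ge\tfrac12\Gamma.
$$

**The second decision saturates.** Put $m=1-x_1$, with initial value $m^0$. Then $\rho_2=mx_2/(m^0q)$. By (iv), $m$ cannot decrease from an iterate with $m\le m^0q$. Hence $m\ge m^0q/2$ throughout. By (i), $x_2$ is nondecreasing.

Call a time *early* if the point at which (3) is evaluated has $x_2<1-q$. Early times form an initial interval, on which $\omega_2\ge c$. Let $E$ consist of the early times whose evaluation point has $\rho_2\le1$ or $\rho_3\ge1$.

On $E$, fact (ii) gives $\dot\theta_2\ge c$. Since $\theta_2$ is nondecreasing and bounded at early times, $E$ has bounded total length.

At an early time outside $E$, the evaluation point satisfies

$$
1>\frac{\rho_3}{\rho_2}=\frac{(1-x_2)x_3}{(1-q)q^2/2}\cdot\frac q{x_2}\ge2x_3.
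$$

At such times, $\theta_3(\tau)\le\log2$, and (iii) gives $D_3\ge\beta q/4$.

During the early interval, $\theta_3$ can therefore decrease only on $E$. Its speed is bounded, so its total decrease is bounded and $x_3$ stays away from zero. It follows that $\omega_3\ge c$ and $\dot\theta_3\ge c$ at early times outside $E$. The upper bound on $\theta_3$ now bounds the total length of those times too. After a bounded time, $x_2\ge1-q$ permanently.

**The first decision reverses.** From then on, $\rho_2\ge m/(2q)$. By (v), $D_1\ge\Gamma/2$ whenever $m\ge2\rho_*q$.

Because speeds are bounded, $x_1$ is bounded away from zero when this phase begins. It increases until $m<2\rho_*q$, and $\omega_1\ge c$ during that increase. The threshold is thus reached in bounded time. Afterwards, a step can at most double $m$, and $m$ decreases from every iterate at or above the threshold. Hence $m\le4\rho_*q$ permanently. ∎

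*Proof of Theorem 2.* Use one chain turn with reward $R=(X+\sigma-1)/(2\sigma)\in[0,1]$, so $Z=0$.

We have $S\le1+\sigma$ on outputs $1,2$, and $S\le(2+\beta)q$ on outputs $3,\circ$. Choose $n$, independently of $q$, so that

$$
\beta\zeta(2+\beta+\sigma)\le\xi/2.
$$

At each decision, the sum in (5) contains only that decision's residual. Lemma 3 therefore applies.

For small $q$, output 1 is worst, output 2 is best, $x_1^0\le\kappa$, and $4\rho_*q\le\kappa$. With $M=1+\sigma$, we also have, for small $q$ and $\tau\ge\tau_0$,

$$
\mathbb E_{\pi_\theta}X\le-a+4\rho_*q(a+M)\le-a/2. \tag{10}
$$

This proves parts 1 and 2 with $c=a/(4\sigma)$.

Without clipping, the estimates in (i) and (iv) give $D_2\ge(\beta-b)/4$ and $D_1\le-\beta a$ at all times. For either choice of $\omega$, these force $x_1\to0$ and $x_2\to1$. This proves part 3. ∎

For the numerical claim after Theorem 2, take $\beta=1$ and $u_\infty=0$. Choose $b$ close to $1$, then $a$ close to $b/4$, and then $q$ small.

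### A.5 Collapse Across Turns

*Proof of Theorem 3.* Use the chain turn of Appendix A.4, with $n$ as above. Fix $q$, independently of $\kappa$, so that (10) holds. Set

$$
r=\frac a{8M^2},\qquad K=\lceil64M^2a^{-2}\log(1/\kappa)\rceil.
$$

The task has $K$ blocks, each a chain turn followed by $g-1$ idle turns. Its state evolves by

$$
v_0=1-\kappa,\qquad v_{k+1}=v_k+r_kX_k,\qquad r_k=r\,v_k(1-v_k).
$$

After $g'$ further forced turns, the reward is Bernoulli with mean $v_K$.

Since $rM\le1/4$, each block multiplies both $v_k$ and $1-v_k$ by factors in $[3/4,5/4]$. Thus $v_k\in(0,1)$ and $r_{k+1}/r_k\in[1/2,2]$. Under $\pi$, the state is a martingale and equals the critic. In particular, $J(\pi)=1-\kappa$.

At every chain turn, in units of its own scale,

$$
|Z|\le M\sum_{j\ge1}(2\lambda^g)^j+\lambda^{g'}2^K/r_0.
$$

A constant $g\ge2$ and some $g'=O(\log(1/\kappa))$ make this at most $\xi q/2$. By (5), Lemma 3 applies at every chain turn. There are finitely many histories, so (10) holds at all of them with common constants $\eta_0$ and $\tau_0$.

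Consider the odds $O_k=v_k/(1-v_k)$. They satisfy

$$
\frac{O_{k+1}}{O_k}=1+\frac{rX_k}{1-rv_kX_k}\le1+rX_k+2r^2M^2.
$$

For $\tau\ge\tau_0$, the conditional mean of the right side under $\pi_{\theta(\tau)}$ is at most $1-a^2/(32M^2)$, by (10). Therefore

$$
J(\pi_{\theta(\tau)})=\mathbb E v_K\le\mathbb E O_K\le\kappa^{-1}e^{-Ka^2/(32M^2)}\le\kappa.
$$

It remains to give the deterministic version for $\lambda>0$. Let output 2 change the state by exactly $r_k$. Replace the next idle turn, after this output only, by a turn with one free token that is fair under $\pi$. This token changes the state by $\pm r_k\sigma/\lambda$. Pay the reward $v_K$ directly.

The block contributes $r_k(1\pm\sigma)$ to $\widehat A$ on output 2, so the credit table is unchanged. Set $M=1+\sigma/\lambda$ before choosing $q$. The absolute turn residuals of a block sum to at most $r_kM$, so the bound on later contributions still holds.

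Inequality (10) uses only the probability of output 1 and the bound $M$. It therefore holds for the block's total outcome, however the added token is updated. The same odds calculation completes the proof. ∎
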